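# Acceleration and exact convergence rates of the Douglas–Rachford algorithm for regular feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the unmodified Douglas–Rachford algorithm (DR) for two closed sets in a Euclidean space. Suppose the sets are convex and one contains a ball of radius $r$ whose center lies in the other, within distance $R\ge r$ of the starting point. Then DR halves its error every $O(R/r)$ iterations, while alternating projections can need order $(R/r)^2$. A related bound holds whenever the relative interiors meet, and locally for strongly regular pairs of super-regular nonconvex sets.

We also determine the asymptotic rate. For convex sets whose relative interiors meet, every non-terminating DR sequence has a Q-rate, which is zero or the cosine of a principal angle between the *affine hulls*. The worst rate is exactly the cosine of their Friedrichs angle. For strongly regular pairs of prox-regular sets, the possible local rates are given in the same way by the spans of the tangent cones at the limit. In particular, DR converges superlinearly for convex sets under Slater's condition, and quadratically on strictly feasible semidefinite feasibility problems.

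## 1 Introduction

Hesse and Luke [11] proved that the Douglas–Rachford algorithm converges locally linearly for a subspace and a super-regular set with strongly regular intersection. Phan [16] extended this to two super-regular sets, and linear convergence for convex sets whose relative interiors meet is shown in [6, 16]. Two questions about the rate were raised in [11]. One is the conjecture that DR is asymptotically slower than the method of alternating projections (MAP). The other asks for a primal notion of angle that could lead to optimal rates for DR.

For subspaces both questions are settled. If $c_F$ is the cosine of the Friedrichs angle, then DR has rate $c_F$ and MAP has rate $c_F^2$; see [2], and [7, 8] for recent work in the same setting. Exact rates are also known for $\ell_1$ minimization [9] and for partly smooth problems [14], under a nondegeneracy condition at the limit. For a strongly regular feasibility problem that condition requires both normal cones to be subspaces, so it excludes every limit at which an inequality constraint is active. Such limits are where MAP is typically slow.

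On the other hand, DR terminates finitely under Slater's condition in some polyhedral and epigraphical cases [19, 12, 5, 4]. So the conjecture cannot hold without exception, but no general rule seems to have been known. We show that the slowness of DR is due to the affine hulls of the sets, and prove two main results.

The first result is nonasymptotic. For convex sets satisfying Slater's condition with margin $\gamma=r/R$, DR halves its error every $\lceil 208/\gamma\rceil$ iterations, in every dimension (Corollary 12). The order $1/\gamma$ is sharp, and MAP can need order $1/\gamma^2$. A square-root gain of this kind is usually obtained by averaging and restarting [1], but here the algorithm is unchanged. The estimates of [6, 11, 16] rest on the decrease in a single step, and Example 13 shows that such an argument cannot improve on $1/\gamma^2$. Theorem 11 covers convex sets without interior, and Theorem 14 covers super-regular sets with strongly regular intersection.

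The second result identifies the asymptotic rate. The relevant primal angle is the Friedrichs angle between the *linear spans* of the tangent cones at the limit. Its cosine bounds the local rate for strongly regular pairs of prox-regular sets. It equals the worst rate for *each* pair of convex sets whose relative interiors meet (Theorem 16 and Corollary 17). Thus corners and thin intersections have no adverse effect on the asymptotic rate.

Section 2 develops the two tools: a summation inequality along the whole orbit, and a rigidity theorem for norm-preserving nonexpansive maps. The idea that the iterates must spiral around their limit goes back to Spingarn [19] and to Lawrence and Spingarn [12], in the piecewise linear case. Our rigidity theorem needs no piecewise linearity, so it applies to arbitrary convex tangent cones. Section 3 contains the convergence results.

### 1.1 Basics/Notation

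Let $\mathbf E$ be a Euclidean space with closed unit ball $\mathbb B$. For a closed set $\Omega$ we write $P_\Omega$ for the projector, $R_\Omega=2P_\Omega-\mathrm{Id}$ for the reflector, $N_\Omega(x)$ for the limiting normal cone and $K_\Omega(x)$ for the tangent cone. The polar cone of a set $K$ is $K^\circ$. Throughout, $A$ and $B$ are closed and $S:=A\cap B\neq\emptyset$.

**Definition 1 (DR sequence).** The Douglas–Rachford operator is $T_{A,B}=\frac12(\mathrm{Id}+R_AR_B)$. A *DR sequence* satisfies $x_{k+1}\in T_{A,B}x_k$, that is,
$$b_k\in P_Bx_k,\qquad a_k\in P_A(2b_k-x_k),\qquad x_{k+1}=x_k+a_k-b_k .$$
It *terminates* if it is eventually constant. A non-terminating sequence with limit $x^*$ *has rate* $\sigma$ if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\sigma$.

We associate with a DR sequence the vectors
$$v_k:=x_k-b_k\in N_B(b_k),\qquad u_k:=b_k-v_k-a_k\in N_A(a_k),\qquad d_k:=u_k+v_k .$$
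They satisfy
$$x_k-x_{k+1}=d_k=b_k-a_k,\qquad x_{k+1}=a_k+v_k=b_k-u_k. \tag{1.1}$$
For any $z$ we have $\|x_k-z\|^2-\|x_{k+1}-z\|^2=\|d_k\|^2+2\langle u_k+v_k,x_{k+1}-z\rangle$. Inserting the two expressions for $x_{k+1}$ gives
$$\|x_k-z\|^2-\|x_{k+1}-z\|^2=\|d_k\|^2+2\langle u_k,a_k-z\rangle+2\langle v_k,b_k-z\rangle. \tag{1.2}$$

**Definition 2 (regularity).** A closed set $\Omega$ is *Clarke regular* at $\bar x\in\Omega$ if $N_\Omega(\bar x)=K_\Omega(\bar x)^\circ$. It is *super-regular* at $\bar x$ if, for every $\varepsilon>0$,
$$\langle v,y-x\rangle\le\varepsilon\|v\|\|y-x\|\quad\text{for all }x,y\in\Omega\text{ near }\bar x\text{ and }v\in N_\Omega(x). \tag{1.3}$$
The pair $\{A,B\}$ is *strongly regular* at $\bar x\in S$ if $N_A(\bar x)\cap-N_B(\bar x)=\{0\}$.

Convex sets are prox-regular, prox-regular sets are super-regular, and super-regular sets are Clarke regular [13]. Prox-regularity and strong regularity persist at nearby points. If $\Omega$ is Clarke regular at $x$, then $K_\Omega(x)$ is convex and is the set limit of $(\Omega-x)/t$ as $t\downarrow0$ [18, Chapter 6]. For Clarke regular sets, strong regularity means $K_A(x)-K_B(x)=\mathbf E$, and so implies
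$$\operatorname{ri}K_A(x)\cap\operatorname{ri}K_B(x)\neq\emptyset. \tag{1.4}$$

**Example 3.** We return to the following pairs as the theory develops.

(i) *Two lines* through the origin of $\mathbb R^2$ at an angle $\theta\in(0,\pi/2)$. The DR operator is $\cos\theta$ times a rotation. MAP has rate $\cos^2\theta$.

(ii) *Two half-planes* $A=\{(\xi,\eta):\eta\le\xi\tan\phi\}$ and $B=\{(\xi,\eta):\eta\ge0\}$, where $0<\phi<\pi/2$. Started at $(-1,0)$, MAP produces the points $(-\cos^{2k}\phi,0)$ of $B$.

(iii) *Two closed unit discs* $A$ and $B$, centered at $(0,-1)$ and $(-1,0)$.

(iv) *The positive semidefinite cone* and an affine subspace containing a positive definite matrix.

### 1.2 Classical results

For subspaces $L,M$, let $\Sigma(L,M)$ consist of $0$ and the singular values of $P_LP_M$ in $(0,1)$. These singular values are the cosines of the principal angles in $(0,\pi/2)$. The cosine and sine of the Friedrichs angle are
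$$c_F(L,M)=\max\Sigma(L,M),\qquad s_F(L,M)=\sqrt{1-c_F(L,M)^2}.$$
If $L$ or $M$ equals $\mathbf E$, then $\Sigma(L,M)=\{0\}$.

**Lemma 4 (subspaces; see [2]).**

(i) Every eigenvalue of $T_{L,M}$ other than $1$ has modulus in $\Sigma(L,M)$. For each nonzero $\sigma\in\Sigma(L,M)$ there is an invariant plane on which $T_{L,M}$ is $\sigma$ times a rotation.

(ii) If $L+M=\mathbf E$, then for all $u,v\in\mathbf E$,
$$s_F(L,M)\max\{\|u\|,\|v\|\}\le\|u+v\|+2\|P_Lu\|+2\|P_Mv\|. \tag{1.5}$$

*Proof.* By Jordan's decomposition, $\mathbf E$ is an orthogonal sum of lines and planes invariant under $P_L$ and $P_M$. On the lines $T_{L,M}$ is $0$ or $1$, and each plane is a copy of Example 3(i). This gives (i).

If $L+M=\mathbf E$, the decomposition also gives $\langle p,q\rangle\ge-c_F\|p\|\|q\|$ for $p\in L^\perp$ and $q\in M^\perp$. Hence $\|p+q\|\ge s_F\max\{\|p\|,\|q\|\}$. Apply this to $p=u-P_Lu$ and $q=v-P_Mv$. ∎

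**Lemma 5 (convex sets; see [3]).** Let $A,B$ be convex. Then $T=T_{A,B}$ is firmly nonexpansive, and every DR sequence converges to a point of
$$\operatorname{Fix}T=S+(B-A)^\circ .$$
For $p\in S$ and $q\in(B-A)^\circ$ one has $P_B(p+q)=p$ and $q\perp S-S$. Moreover $T(x+w)=Tx+w$ whenever $w\perp\operatorname{span}(A-B)$.

We need the local theorem of [11, 16] in a uniform form, so we recall its proof.

**Lemma 6 (local linear convergence).** Let $A,B$ be super-regular at $\bar x\in S$, and let $\{A,B\}$ be strongly regular there. There are $C>0$ and $\rho\in(0,1)$ such that every DR sequence started near $\bar x$ converges to some $x^*\in S$, with
$$\|x_j-x^*\|+\|u_j\|+\|v_j\|\le C\rho^{\,j-k}\,d(x_k,S)\qquad(j\ge k).$$

*Proof.* Let $x_k$ be near $\bar x$. Strong regularity gives $\|u_k\|+\|v_k\|\le C_1\|d_k\|$. It also implies local linear regularity [11], so $d(b_k,S)\le C_1\|d_k\|$ after enlarging $C_1$. Thus $\delta:=d(x_k,S)\le2C_1\|d_k\|$.

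For $z\in P_Sx_k$ we have $\|v_k\|\le\delta$, $\|b_k-z\|\le2\delta$, $\|u_k\|\le3\delta$ and $\|a_k-z\|\le6\delta$. By (1.2) and (1.3),
$$d(x_{k+1},S)^2\le\bigl(1+40\varepsilon-(2C_1)^{-2}\bigr)\delta^2 .$$
Fix $\varepsilon$ so that the factor is less than $1$. Since $\|d_k\|\le4\delta$, a sequence started close enough stays near $\bar x$, and summing the geometric series finishes the proof. ∎

## 2 Estimates along whole orbits

### 2.1 A summation inequality

The next lemma bounds the squared errors, summed over time, in terms of the normal vectors $u_k,v_k$. It resembles the virial theorem of mechanics, with $b_k$ as position and $v_k$ as momentum. For $\gamma,s\in(0,1]$ put
$$H(\gamma,s):=\frac{8}{s^2}+\frac{44}{\gamma s}.$$

**Lemma 7.** Let $L,M$ be subspaces with $L+M=\mathbf E$, let $s=s_F(L,M)$, and let $\gamma\in(0,1]$. Consider a DR sequence with $x_k\to0$, and put $\lambda_k:=\|P_Lu_k\|+\|P_Mv_k\|$. Suppose that, for some $\varrho\ge0$,

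(a) $\|x_k\|,\|u_k\|,\|v_k\|\le\varrho$ for all $k$;

(b) $\sum_k\|d_k\|^2\le\varrho^2$;

(c) $\sum_k\lambda_k\le\varrho/\gamma$.

Then the series
$$\eta_k:=\sum_{j\ge k}\bigl(\langle u_j,a_{k-1}-a_j\rangle+\langle v_j,b_k-b_j\rangle\bigr)\qquad(k\ge1)$$
converge, and
$$\sum_{k\ge1}\|x_k\|^2\le H(\gamma,s)\,\varrho^2+4\sum_{k\ge1}\max\{\eta_k,0\}.$$

*Proof.* Apply (1.5) to $\sum_{j=k}^nu_j$ and $\sum_{j=k}^nv_j$, whose sum is $x_k-x_{n+1}$. By (c) and the Cauchy criterion, the series $U_k:=\sum_{j\ge k}u_j$ and $V_k:=\sum_{j\ge k}v_j$ converge. Moreover,
$$x_k=U_k+V_k,\qquad\|U_1\|\le\frac{3\varrho}{\gamma s}. \tag{2.1}$$
Summing (1.2) with $z=0$ gives
$$\sum_{j\ge k}\bigl(\langle u_j,a_j\rangle+\langle v_j,b_j\rangle\bigr)=\tfrac12\|x_k\|^2-\tfrac12\sum_{j\ge k}\|d_j\|^2\le\tfrac12\|x_k\|^2 .$$
In particular the series $\eta_k$ converges. By (1.1), $b_k=a_{k-1}+v_{k-1}-v_k$. Therefore
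$$\begin{aligned}\langle x_k,b_k\rangle&=\langle U_k,a_{k-1}\rangle+\langle V_k,b_k\rangle+\langle U_k,v_{k-1}-v_k\rangle\\&\le\eta_k+\tfrac12\|x_k\|^2+\langle U_k,v_{k-1}-v_k\rangle .\end{aligned}$$
On the other hand, $\langle x_k,b_k\rangle=\|x_k\|^2-\langle x_k,v_k\rangle\ge\frac34\|x_k\|^2-\|v_k\|^2$. Put $m_k:=\max\{\|u_k\|,\|v_k\|\}$. Using $U_k=u_k+U_{k+1}$, we obtain
$$\tfrac14\|x_k\|^2\le\eta_k+2m_k^2+\langle U_k,v_{k-1}\rangle-\langle U_{k+1},v_k\rangle .$$
The last two terms telescope, and $U_k\to0$. Hence
$$\tfrac14\sum_{k\ge1}\|x_k\|^2\le\sum_{k\ge1}\max\{\eta_k,0\}+2\sum_{k\ge1}m_k^2+\varrho\|U_1\|. \tag{2.2}$$
Finally, (1.5) and (a) give
$$m_k^2\le\frac{m_k\|d_k\|+2\varrho\lambda_k}{s}\le\frac{m_k^2}2+\frac{\|d_k\|^2}{2s^2}+\frac{2\varrho\lambda_k}{s}.$$
By (b) and (c), $\sum m_k^2\le\varrho^2\bigl(s^{-2}+4(\gamma s)^{-1}\bigr)$. Insert this and (2.1) into (2.2). ∎

### 2.2 Norm-preserving nonexpansive mappings

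In this subsection $Q:\mathbf E\to\mathbf E$ is nonexpansive, $\|Qy\|=\|y\|$ for all $y$, and $T=\frac12(\mathrm{Id}+Q)$. By Moreau's decomposition, the reflector of a closed convex cone preserves norms. So the DR operator of two such cones has this form.

Expanding $\|Qy-Qy'\|^2\le\|y-y'\|^2$ gives $\langle Qy,Qy'\rangle\ge\langle y,y'\rangle$. Let $\Gamma\subset\mathbf E\times\mathbf E$ be the closed convex cone generated by the graph of $Q$. By bilinearity,
$$\langle q,q'\rangle\ge\langle p,p'\rangle\qquad\text{for all }(p,q),(p',q')\in\Gamma. \tag{2.3}$$
Let $\Gamma_0:=\Gamma\cap-\Gamma$, and let the subspace $O$ be its projection onto the first factor.

**Lemma 8.** The space $\Gamma_0$ is the graph of $Q|_O$, which is therefore a linear isometry. For $w\in O$ and $y\in\mathbf E$,
$$\langle Qy,Qw\rangle=\langle y,w\rangle,\qquad T(y+w)=Ty+Tw. \tag{2.4}$$

*Proof.* If $(w,q)\in\Gamma_0$, then (2.3) holds for both $\pm(w,q)$, hence with equality. Thus $\|q\|=\|w\|$ and $\langle Qy,q\rangle=\langle y,w\rangle$ for all $y$. Taking $y=w$ gives $q=Qw$.

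It follows that $\|Qy+Qw\|=\|y+w\|=\|Q(y+w)\|$. By (2.3), $\langle Q(y+w),Qy+Qw\rangle\ge\|y+w\|^2$. Hence $Q(y+w)=Qy+Qw$. ∎

The map $T$ is nonlinear in general. Nevertheless, it agrees with a single linear map on all orbits that converge linearly to the origin.

**Theorem 9 (rigidity).** There is a subspace $W\subset O$ such that $TW\subset W$, $T^kw\to0$ for $w\in W$, and $G:=TP_W$ is a normal linear map with the following property:
$$T^ky\to0\ \text{R-linearly}\quad\Longrightarrow\quad Ty=Gy\in W .$$

*Proof.* Let $y_k=T^ky_0\to0$ R-linearly. The main task is to show that $y_k\in O$ for all $k\ge1$. We use generating functions and the positivity argument behind Pringsheim's theorem.

*Step 1: a linear recursion.* Let $\Pi$ be the orthogonal projector of $\mathbf E\times\mathbf E$ onto $\Gamma_0^\perp$, and put $\pi_k:=\Pi(y_k,Qy_k)$. The $\pi_k$ lie in the pointed closed convex cone $\Gamma\cap\Gamma_0^\perp$. Choose a linear functional $\ell$ with $\ell(\pi)\ge\|\pi\|$ on this cone.

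Extend $Q|_O$ to an orthogonal map $\widetilde Q$ of $\mathbf E$, and put $F:=\frac12(\mathrm{Id}+\widetilde Q)$. Then $F$ has no eigenvalue in $(0,1)$. The linear map $J(p,q):=\frac12(q-\widetilde Qp)$ vanishes on $\Gamma_0$, so
$$y_{k+1}=Fy_k+J\pi_k .$$

*Step 2: continuation.* The series
$$Z(t):=\sum_{k\ge0}y_{k+1}t^k,\qquad Y(t):=y_0+tZ(t),\qquad\pi(t):=\sum_{k\ge0}\pi_kt^k$$
converge in a complex disc of radius greater than $1$. There they satisfy
$$(\mathrm{Id}-tF)Z(t)=Fy_0+J\pi(t),\qquad\Pi\bigl(Y(t),2Z(t)-Y(t)\bigr)=\pi(t). \tag{2.5}$$
Let $\tau\in(1,\infty]$ be the radius of convergence of $\pi(t)$. It is also the radius of $\sum\ell(\pi_k)t^k$, whose coefficients are nonnegative.

The first equation in (2.5) continues $Z$, and hence $Y$, meromorphically to $|t|<\tau$, with no poles in the real interval $(1,\tau)$. The second equation persists by the identity theorem.

*Step 3: Taylor coefficients.* Fix a real $t\in(1,\tau)$, and let $Y_m,Z_m\in\mathbf E$ be the Taylor coefficients of $Y,Z$ at $t$. With $Z_{-1}:=y_0$, we have $Y_m=tZ_m+Z_{m-1}$ for $m\ge0$.

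The Taylor coefficients of $\pi$ at $t$ are convergent nonnegative combinations of the $\pi_k$, so they lie in $\Gamma$. By (2.5),
$$(Y_m,2Z_m-Y_m)\in\Gamma+\Gamma_0=\Gamma .$$
Now (2.3) gives $\|2Z_m-Y_m\|\ge\|Y_m\|$, that is, $\langle Z_m,Y_m\rangle\le\|Z_m\|^2$. Thus $(t-1)\|Z_m\|^2\le-\langle Z_m,Z_{m-1}\rangle$, and by induction
$$\|Z_m\|\le\|y_0\|\,(t-1)^{-m-1}. \tag{2.6}$$

*Step 4: the $\pi_k$ vanish.* By (2.5) and (2.6), the Taylor series of $\ell\circ\pi$ at $t$ converges at $t+h$ for $0\le h<t-1$. All its terms are nonnegative, so it can be rearranged:
$$\sum_k\ell(\pi_k)(t+h)^k=\sum_mh^m\sum_{k\ge m}\binom km\ell(\pi_k)t^{k-m}<\infty .$$
Hence $\tau\ge2t-1$ for every $t\in(1,\tau)$, which forces $\tau=\infty$.

By (2.6) with $m=0$, both $Z(t)$ and $Y(t)$ stay bounded as $t\to+\infty$. So does $\sum\ell(\pi_k)t^k$, by (2.5). Therefore $\pi_k=0$, and so $y_k\in O$, for all $k\ge1$.

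*Step 5: the map $G$.* Define
$$W:=\{w:\ T^kw\in O\text{ for all }k\ge0,\text{ and }T^kw\to0\}.$$
Since $T$ is linear on $O$, this is a subspace invariant under $T$ and $Q$. The restriction $Q|_W$ is orthogonal, so $G=TP_W$ is normal.

For $w\in W$ and any $y$, (2.4) gives $\langle Qy,Qw\rangle=\langle P_Wy,w\rangle=\langle QP_Wy,Qw\rangle$. As $QW=W$, this means $P_WQ=QP_W$, and hence $P_WT=G$. By Step 4, $y_1\in W$, so $y_1=P_WTy_0=Gy_0$. ∎

We also need an elementary dichotomy of Poincaré–Perron type.

**Lemma 10.** Let $\sigma>\sigma'\ge0$. Suppose $\alpha_k,\beta_k\ge0$, $\alpha_k+\beta_k>0$, and
$$\alpha_{k+1}\ge\sigma\alpha_k-o(\alpha_k+\beta_k),\qquad\beta_{k+1}\le\sigma'\beta_k+o(\alpha_k+\beta_k).$$
Then $\alpha_k=o(\beta_k)$ or $\beta_k=o(\alpha_k)$.

*Proof.* If the first alternative fails, there is $C>0$ with $q_k:=\beta_k/\alpha_k\le C$ infinitely often. Fix $\vartheta\in(\sigma'/\sigma,1)$. For large $k$, the bound $q_k\le C$ implies $q_{k+1}\le\vartheta q_k+o(1)\le C$. This recursion therefore holds for all large $k$, and $q_k\to0$. ∎

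## 3 Rates of convergence of Douglas–Rachford

### 3.1 Accelerated linear convergence

**Theorem 11 (convex sets).** Let $A,B$ be convex. Suppose that $z\in S$, $r>0$ and subspaces $L,M$ satisfy
$$z+r(\mathbb B\cap L)\subset A,\qquad z+r(\mathbb B\cap M)\subset B,\qquad L+M=\operatorname{span}(A-B).$$
Let $(x_k)$ be a DR sequence with limit $x^*$. Choose $\gamma\in(0,1]$ with $\gamma\|x_0-z\|\le r$, and put $H=H(\gamma,s_F(L,M))$. Then
$$\|x_{k+n}-x^*\|\le\sqrt{H/n}\;\|x_k-x^*\|\qquad(k\ge0,\ n\ge1).$$
In particular, the error is halved every $\lceil4H\rceil$ iterations.

The hypothesis can be met whenever $\operatorname{ri}A\cap\operatorname{ri}B\ne\emptyset$, by taking $L,M$ parallel to the affine hulls.

*Proof.* By Lemma 5, removing the component of $x_0-z$ orthogonal to $L+M$ only translates the sequence. So we may assume $L+M=\mathbf E$. Put $\varrho:=\|x_0-x^*\|$.

The two inclusions and convexity give
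$$\langle u_k,a_k-z\rangle\ge r\|P_Lu_k\|,\qquad\langle v_k,b_k-z\rangle\ge r\|P_Mv_k\|.$$
We sum (1.2), as in Moreau's length estimate [15], and obtain
$$2r\sum_k\lambda_k\le\|x_0-z\|^2-\|x^*-z\|^2\le2\varrho\|x_0-z\| .$$
This is condition (c) of Lemma 7. Since $d_k\to0$ and $\lambda_k\to0$, (1.5) gives $u_k,v_k\to0$. Hence $x^*\in S$.

Place the origin at $x^*$. Equation (1.2), applied to the point $0\in S$, shows that $\|x_k\|$ is nonincreasing and that (b) holds. Also $\|v_k\|\le\|x_k\|$ and $\|u_k\|\le\|R_Bx_k\|\le\|x_k\|$, which gives (a). By convexity, every term of $\eta_k$ is nonpositive. Lemma 7 now yields
$$n\|x_n\|^2\le\sum_{j\ge1}\|x_j\|^2\le H\|x_0\|^2 .$$
The distance from $x_k$ to $z$ is nonincreasing, so the same argument applies to every tail of the sequence. ∎

**Corollary 12 (Slater's condition).** Let $A,B$ be convex, and let one of them contain a ball $z+r\mathbb B$ whose center lies in the other. If $R\ge\max\{r,\|x_0-z\|\}$, then DR halves its error every $\lceil208R/r\rceil$ iterations.

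*Proof.* Take $\{L,M\}=\{\mathbf E,\{0\}\}$ and $\gamma=r/R$. Then $s_F=1$ and $H\le52/\gamma$. ∎

**Example 13 (Example 3(i) and (ii) revisited).** For the half-planes, take $x_0=(-1,0)$ and $z=(1,0)$, so that $\gamma=\frac12\sin\phi$. MAP needs order $\gamma^{-2}$ iterations for each halving.

The first DR step has length $\sin\phi$, later steps are no longer, and $\|x_0-x^*\|\ge1$. So DR needs at least $1/(4\gamma)$ iterations for its first halving, and the order in Corollary 12 is sharp.

The first DR step reduces the distance to $S$ only by the factor $\cos\phi=\sqrt{1-4\gamma^2}$. Hence no uniform one-step contraction of this distance can reveal the acceleration. Finally, two lines show that the term $s^{-2}$ in $H$ is needed.

**Theorem 14 (super-regular sets).** Let $A,B$ be super-regular at $\bar x\in S$, and let $\{A,B\}$ be strongly regular there. Choose $e\in\mathbb B$, $\gamma\in(0,1]$ and subspaces with $L+M=\mathbf E$ such that
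$$e+\gamma(\mathbb B\cap L)\subset K_A(\bar x),\qquad e+\gamma(\mathbb B\cap M)\subset K_B(\bar x),$$
as is possible by (1.4). Put $H=H(\gamma,s_F(L,M))$. Then every DR sequence started sufficiently near $\bar x$ converges to some $x^*\in S$, and
$$\|x_{k+n}-x^*\|\le2\sqrt{H/n}\;\|x_k-x^*\|\qquad(k\ge0,\ n\ge1).$$

*Proof.* Let $\varepsilon\in(0,1)$. The normal cones at $\bar x$ are polar to the tangent cones, and the normal cone mappings have closed graphs. So there is a neighborhood of $\bar x$ on which (1.3) holds for both sets, and on which all normals $u$ to $A$ and $v$ to $B$ satisfy
$$\gamma\|P_Lu\|\le-\langle u,e\rangle+\varepsilon\|u\|,\qquad\gamma\|P_Mv\|\le-\langle v,e\rangle+\varepsilon\|v\|. \tag{3.1}$$
By Lemma 6, all $a_j,b_j$ and the limit $x^*$ lie in this neighborhood if $x_0$ is close enough to $\bar x$.

Place the origin at $x^*$, and let $C$ denote constants independent of $\varepsilon$ and of the sequence. By Lemma 6, the vectors $x_j,a_j,b_j,u_j,v_j$ have norm at most $C\rho^j\|x_0\|$. Thus (1.3) gives
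$$\langle u_j,a_j\rangle,\ \langle v_j,b_j\rangle\ge-C\varepsilon\rho^j\|x_0\|^2,\qquad\eta_k\le C\varepsilon\rho^k\|x_0\|^2 .$$
From (1.2) we get
$$\|x_k\|^2+\sum_{j<k}\|d_j\|^2\le(1+C\varepsilon)\|x_0\|^2 .$$
Moreover $\|v_k\|\le\|x_k\|$ and $\|u_k\|^2\le\|b_k-v_k\|^2=\|x_k\|^2-4\langle v_k,b_k\rangle$. Summing (3.1) and using $\sum d_j=x_0$ gives $\gamma\sum\lambda_j\le(1+C\varepsilon)\|x_0\|$.

Lemma 7 therefore applies with $\varrho=(1+C\varepsilon)\|x_0\|$. For small $\varepsilon$ we obtain
$$\sum_{j\ge1}\|x_j\|^2\le2H\|x_0\|^2,\qquad\sup_j\|x_j\|^2\le2\|x_0\|^2 .$$
Both bounds hold for every tail as well. Hence $n\|x_{k+n}\|^2\le2\sum_{j>k}\|x_j\|^2\le4H\|x_k\|^2$. ∎

### 3.2 The exact asymptotic rate

The margin $\gamma$ disappears from the asymptotic rate altogether.

**Definition 15 (primal angle).** For $x\in S$ put
$$\Sigma(x):=\Sigma\bigl(\operatorname{span}K_A(x),\operatorname{span}K_B(x)\bigr),\qquad c(x):=\max\Sigma(x).$$
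We call $\arccos c(x)$ the *primal angle* of the pair at $x$.

If one of the tangent cones has nonempty interior, then $c(x)=0$. For convex sets the two spans are parallel to the affine hulls, so the angle does not depend on $x$.

**Theorem 16.** Let a non-terminating DR sequence converge to $x^*\in S$. Suppose that $A,B$ are Clarke regular at $x^*$ and that (1.4) holds there. Then the sequence has a rate, and this rate belongs to $\Sigma(x^*)\cup\{1\}$. If the convergence is R-linear, the rate belongs to $\Sigma(x^*)$.

*Proof.* Let $x^*=0$. Write $T$ for the DR operator of the cones $K_A(0),K_B(0)$, and $L,M$ for their spans. Let $O,W,G$ be as in Section 2.2.

*Step 1: passage to the cones.* Let $t\downarrow0$ and $y_t\to y$. Since $A/t\to K_A(0)$, any points $p_t\in P_{A/t}y_t$ are bounded, and their cluster points are nearest points to $y$ in $K_A(0)$. This cone is convex, so $p_t\to P_{K_A(0)}y$. The same holds for $B$. By homogeneity and compactness of the unit sphere,
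$$x_{k+1}=Tx_k+o(\|x_k\|). \tag{3.2}$$

*Step 2: the spectrum of $G$.* Take $z\in\operatorname{ri}K_A(0)\cap\operatorname{ri}K_B(0)$. For small $y$ we have $T(z+y)=z+T_{L,M}y$. Comparison with (2.4) shows that $T=T_{L,M}$ on $O$.

So the eigenvalues of $G|_W$ are eigenvalues of $T_{L,M}$. None equals $1$, because $T^k\to0$ on $W$. Since $G$ is normal, Lemma 4(i) shows that its singular values lie in $\Sigma(x^*)$.

*Step 3: a dichotomy.* The map $\Phi(y):=\lim_jT^jy$ is nonexpansive and positively homogeneous, and $\Phi T=T\Phi=\Phi$. Apply Theorem 11 to starting points in $\mathbb B$ and use homogeneity. This gives an $n$ such that
$$\|T^ny-\Phi y\|\le\tfrac12\|y-\Phi y\|\qquad\text{for all }y.$$
Hence $\psi(y):=\sum_{j\ge0}\|T^jy-\Phi y\|$ is continuous and positively homogeneous, with
$$\|y-\Phi y\|\le\psi(y)\le2n\|y-\Phi y\|,\qquad\psi(Ty)\le\Bigl(1-\frac1{2n}\Bigr)\psi(y).$$
Put $\alpha_k=\|\Phi x_k\|$ and $\beta_k=\psi(x_k)$. Then $\alpha_k+\beta_k$ is comparable to $\|x_k\|$. By (3.2), Lemma 10 applies with $\sigma=1$ and $\sigma'=1-1/(2n)$.

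If $\beta_k=o(\alpha_k)$, then $\|Tx_k-x_k\|\le2\beta_k=o(\|x_k\|)$, and the rate is $1$.

Otherwise $\Phi x_k=o(\|x_k\|)$. Every cluster point $y$ of $x_k/\|x_k\|$ then satisfies $\Phi y=0$. So $T^jy\to0$ R-linearly, and $Ty=Gy$ by Theorem 9. Together with (3.2), this gives
$$x_{k+1}=Gx_k+o(\|x_k\|). \tag{3.3}$$

*Step 4: existence of the rate.* Let $\sigma_1>\dots>\sigma_p$ be the distinct singular values of $G$. The corresponding eigenspaces $E_i$ of $G^*G$ are orthogonal and $G$-invariant, and $\|Gy\|=\sigma_i\|y\|$ on $E_i$.

Let $i$ be the first index for which the component of $x_k$ in $E_{i+1}+\dots+E_p$ is $o(\|x_k\|)$. If $i>1$, apply Lemma 10, using (3.3), to the components in $E_1+\dots+E_{i-1}$ and $E_i+\dots+E_p$. By minimality of $i$, the first of these is $o(\|x_k\|)$. Thus $x_k=P_{E_i}x_k+o(\|x_k\|)$, and the rate is $\sigma_i$.

Finally, a sequence with rate $1$ does not converge R-linearly. ∎

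**Corollary 17 (exact rates).**

(i) Let $A,B$ be convex with $\operatorname{ri}A\cap\operatorname{ri}B\ne\emptyset$, and let $L,M$ be parallel to their affine hulls. Every DR sequence terminates or has a rate in $\Sigma(L,M)$, and every nonzero value in $\Sigma(L,M)$ occurs. Counting termination as rate $0$, the worst rate is exactly $c_F(L,M)$.

(ii) Let $\{A,B\}$ be strongly regular at $\bar x$. Let both sets be super-regular at $\bar x$ and Clarke regular at nearby points of $S$, as holds for prox-regular sets. Then every DR sequence started near $\bar x$ converges to some $x^*\in S$, and it terminates or has a rate in $\Sigma(x^*)$.

In particular, convergence is finite or Q-superlinear in (i) if one of the sets has nonempty interior. The same holds in (ii) if one of the tangent cones at $x^*$ has nonempty interior.

*Proof.* (i) As in the proof of Theorem 11, a translation of the sequence makes its limit $x^*$ lie in $S$. For $z\in\operatorname{ri}A\cap\operatorname{ri}B$, the vector $z-x^*$ verifies (1.4). Now apply Theorems 11 and 16. Since $T_{A,B}(z+y)=z+T_{L,M}y$ for small $y$, Lemma 4(i) shows that each nonzero value occurs.

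(ii) Strong regularity persists at $x^*$, so Lemma 6 and Theorem 16 apply. ∎

A second-order expansion of the projectors improves superlinear convergence to quadratic convergence.

**Theorem 18 (quadratic convergence).** In either case of Corollary 17, suppose that $x^*\in S$, that $c(x^*)=0$, and that for $\Omega=A,B$,
$$P_\Omega(x^*+y)\subset x^*+P_{K_\Omega(x^*)}y+O(\|y\|^2)\,\mathbb B\qquad(y\to0). \tag{3.4}$$
Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.

*Proof.* We may assume that the sequence does not terminate. Keep the notation from the proof of Theorem 16. Now $G=0$, and (3.4) gives $x_{k+1}=Tx_k+O(\|x_k\|^2)$.

Let $w$ lie in the closure of the range of $T$, and suppose $\Phi w=0$. Theorem 9 gives $Tw=0$, that is, $Qw=-w$. By (2.3), $\langle Ty,w\rangle\le0$ for every $y$, so $w=0$. By compactness and homogeneity there is therefore a constant $C$ with
$$\|Ty\|\le C\|\Phi Ty\|=C\|\Phi y\|\qquad\text{for all }y.$$
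Since $\Phi x_j=\Phi Tx_j$ and the convergence is superlinear,
$$\|\Phi x_k\|\le\sum_{j\ge k}\|\Phi x_j-\Phi x_{j+1}\|\le\sum_{j\ge k}\|Tx_j-x_{j+1}\|=O(\|x_k\|^2).$$
Hence $\|Tx_k\|=O(\|x_k\|^2)$, and the claim follows. ∎

**Example 19 (Example 3(iii) and (iv) revisited).** Condition (3.4) holds for affine subspaces and balls. It also holds for the semidefinite cone, whose projector is strongly semismooth [20]. So in Example 3(iv), DR terminates or converges Q-quadratically from every starting point.

The two discs show that termination can fail under Slater's condition, and that the order two is sharp. Let $\Delta$ be the set of $(\xi,\eta)$ with $0<\xi\le\delta$ and slope $q=\eta/\xi\in[0.9,1.1]$. On $\Delta$, up to errors $O(\xi^3)$,
$$P_B(\xi,\eta)=\bigl(-\tfrac12\eta^2,\ \eta-\xi\eta\bigr),\qquad P_AR_B(\xi,\eta)=\bigl(-\xi-\eta^2+\xi\eta,\ -\tfrac12\xi^2\bigr).$$
Therefore
$$T_{A,B}(\xi,\eta)=\xi^2\bigl(q-\tfrac12q^2,\ q-\tfrac12\bigr)+O(\xi^3).$$
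For small $\delta$ the new first coordinate lies in $[0.4\,\xi^2,\,0.6\,\xi^2]$. The new slope is below $0.9$ when $q=0.9$, and above $1.1$ when $q=1.1$.

So every path in $\Delta$ joining the two sloping sides has a subpath whose image is again such a path. Intersecting the nested parameter intervals gives an orbit that stays in $\Delta$. It converges to $0$ with order exactly two.

### 3.3 Douglas–Rachford on polyhedra

For polyhedra no constraint qualification is needed, and the linear regime is reached in finitely many steps. This case lies within the piecewise isometric framework of [12, 19]. We include it to identify the angle when the relative interiors are disjoint.

**Theorem 20.** Let $A,B$ be convex polyhedra with $S\ne\emptyset$. Let $L,M$ be the subspaces parallel to the smallest faces of $A$ and $B$ that contain $S$. Then every DR sequence, with limit $x^*$, satisfies
$$x_{k+1}-x^*=T_{L,M}(x_k-x^*)\qquad\text{for all large }k,$$
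and the worst rate is exactly $c_F(L,M)$.

*Proof.* Write $T=T_{A,B}$. For a polyhedron $\Omega$ and small $y$, one has $P_\Omega(x+y)=P_\Omega x+P_Cy$, where $C=K_\Omega(P_\Omega x)\cap(x-P_\Omega x)^\perp$ [10, Section 4.1]. So at each fixed point $x$ there is a DR operator $T_x$ of two polyhedral cones with $T(x+y)=x+T_xy$ for small $y$.

Let $z\in\operatorname{ri}\operatorname{Fix}T$, and write $T_z=T_{C,D}$. Then $\operatorname{Fix}T_z$ is a subspace. By Lemma 5 it is the orthogonal sum of $C\cap D$ and $(D-C)^\circ$, so both of these are subspaces. Hence $D-C$ is a subspace, and there exists $w\in\operatorname{ri}C\cap\operatorname{ri}D$. As $-w\in C\cap D$ too, $C$ and $D$ are subspaces.

They are therefore the lineality spaces of $K_A(P_Bz)$ and $K_B(P_Bz)$. Since $P_Bz\in\operatorname{ri}S$, these are $L$ and $M$. Thus $T_z=T_{L,M}$.

The piecewise affine map $\mathrm{Id}-T$ satisfies a local error bound [17]. Together with firm nonexpansiveness, this gives $x_k\to x^*$ R-linearly. For large $k$, the vectors $y_k=x_k-x^*$ form an orbit of $T_{x^*}$. By Theorem 9 they eventually lie in the space $O$ of that operator.

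Choose $z=x^*+e$ as above, with $e$ small. For large $k$, (2.4) gives
$$z+T_{L,M}y_k=T(z+y_k)=x^*+T_{x^*}(e+y_k)=z+y_{k+1}.$$
This proves the recursion. The statement about the rate follows from Lemma 4(i), the worst rate being attained by sequences started near $z$. ∎

## 4 Concluding Remarks

For convex sets whose relative interiors meet, the comparison proposed in [11] now has an explanation. DR is slower than MAP on the affine hulls, but its worst asymptotic rate on the sets is the same as on the hulls. The rate of MAP can be arbitrarily close to $1$ with the hulls unchanged. Under Slater's condition the conjectured ordering is reversed, both asymptotically and in worst-case iteration count.

Examples 3(i) and (ii), with $\theta=\phi$, have the same MAP rate and different DR rates. So the primal angle of Definition 15 is specific to DR, and we make no claim about a primal formula for the rate of MAP.

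Several matters remain open. We have not optimized the constants in $H(\gamma,s)$, nor shown that the mixed term $1/(\gamma s)$ is sharp when both parameters are small. For nonconvex sets we list the possible rates but do not prove that each is attained. The results also do not cover sets that fail to be Clarke regular, or nonpolyhedral convex sets whose relative interiors are disjoint. In the last case curvature enters the linearized operator, which then need not preserve norms.
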